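# Uniform and efficient inference in linear mixed models with many covariance parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct confidence intervals for a linear combination of the covariance parameters in a Gaussian linear mixed model. The number $r$ of such parameters may be as large as $n^{1-\delta}$, where $n$ is the sample size and $\delta>0$ is arbitrary. No independent replicates are needed. The main condition is that a matrix analogue of maximal leverage is at most $n^{-\delta}$, both at the true parameter and when the error variance is increased. We also assume that the covariance matrix of the responses is bounded by a power of $n$ times the error variance. A corrected Fisher scoring estimator is then approximately normal with the Cramér–Rao variance, with an error bound that holds uniformly, including at the boundary of the parameter set. For clustered and crossed designs satisfying explicit balance and dimension conditions, the result is uniform over the entire parameter set. By contrast, the coverage of profile score intervals can tend to zero when $r/n^{3/4}\to\infty$. When $r$ is proportional to $n$, there is in general no estimator that is uniformly asymptotically normal with the Cramér–Rao variance.

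## 1 Introduction

Mixed models can have many covariance parameters. An unstructured covariance matrix for twenty random slopes has 210, and a partition of genetic variance by genomic region has one per region. Typically they are examined one at a time, with the others as nuisance parameters. Some of those will often be near the boundary, because a variance is small or a covariance matrix is nearly singular. A useful interval must therefore cope with both the dimension and the boundary.

For non-stochastic $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{n\times q}$, suppose
$$
Y=X\beta+ZU+E, \tag{1}
$$
where $U\sim \mathrm N\{0,\Psi(\psi)\}$ and $E\sim\mathrm N(0,\psi_rI_n)$ are independent and $\Psi(\psi)$ is linear in $\psi_1,\dots,\psi_{r-1}$. The parameter set is $\mathbb P=\{\psi\in\mathbb R^r:\Psi(\psi)\ge0,\ \psi_r>0\}$. For a given $c\in\mathbb R^r$, we want an interval for $c^{\mathsf T}\psi$ whose coverage is uniformly close to nominal and whose length is that indicated by the Fisher information.

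Ekvall and Bottai (2025) showed that every linear combination of the standardized score is nearly normal when a certain ratio of matrix norms is small. Their bound involves neither $r$ nor the distance to the boundary. However, the score is evaluated at the true $\psi$, so the resulting confidence regions are for the whole vector. Shedden and Ekvall (2026a,b) obtained uniformly valid intervals for one parameter by profiling out the others over an extended parameter set. Their theory has $r$ fixed. This leaves open whether the insensitivity to $r$ survives the estimation of nuisance parameters.

We show that it does for $r$ up to $n^{1-\delta}$, provided no direction in the data has too much leverage and the estimator is chosen appropriately. Profiling is not enough: it can fail at $r\asymp n^{3/4}$, even at an interior point (Proposition 1). We instead multiply each Fisher scoring update by a matrix that removes its bias to high order. Theorem 1 gives a normal approximation for the resulting estimator in any design with polynomially small leverage, assuming polynomially bounded variance ratios. Theorem 2 bounds the leverage in a class of clustered and crossed designs, and for those it needs no bound on the variance ratios.

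Asymptotic theory for likelihood estimators in mixed models mostly concerns interior parameters of fixed dimension (Jiang, 1996; Lyu et al., 2024). Universal inference is valid in finite samples but conservative (Zhang et al., 2025). Xie and Johnstone (2026) study shrinkage estimation of large random effect covariance matrices, which is a different goal from ours. The use of unconstrained estimators to restore normality near a boundary appears in Ketz (2018).

The closest result with a comparable range of dimensions is due to Koltchinskii and Zhilova (2021). They estimate smooth functionals efficiently from independent copies of a normal vector whose covariance matrix is unstructured and has eigenvalues bounded away from zero and infinity. They start from the sample covariance matrix, which is already unbiased and efficient for linear functionals. In (1) there is in general no such statistic, and the data may be a single dependent vector with a badly conditioned covariance matrix.

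Several ideas in our construction have precedents. Bias reduction to high order is central to the work just mentioned and to Robins et al. (2008). Bellec and Zhang (2023) use the identity of Stein (1981) to debias regression estimators. Improving a preconditioner through a sequence of scales is a known device in algorithms (Kapralov et al., 2017; Kamath et al., 2019).

## 2 Background on inference with many nuisance parameters

Suppose for now that $\beta=0$ is known. Let $S(\psi)$ be the score and $\mathcal I(\psi)$ the Fisher information, and define
$$
s(c,\psi)=\{c^{\mathsf T}\mathcal I(\psi)^{-1}c\}^{1/2}.
$$
Thus $s(c,\psi)^2$ is the Cramér–Rao bound for $c^{\mathsf T}\psi$. With $\Phi$ the standard normal distribution function, we seek an estimator $T$ such that
$$
\sup_{\psi\in\mathbb A}\ \sup_{t\in\mathbb R}\left|\mathrm P_\psi\left\{\frac{T-c^{\mathsf T}\psi}{s(c,\psi)}\le t\right\}-\Phi(t)\right|\to0 \tag{2}
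$$
for large sets $\mathbb A\subseteq\mathbb P$, which may depend on $n$.

Under the conditions of Ekvall and Bottai (2025), (2) holds for $T=c^{\mathsf T}\psi^\circ$, where
$$
\psi^\circ=\psi+\mathcal I(\psi)^{-1}S(\psi).
$$
This is the Fisher scoring update from the true parameter, so it cannot be computed. The update from any other fixed starting value is unbiased (Rao, 1971), but its variance can be much larger. Starting from an estimate restores efficiency in classical settings (Anderson, 1973), at the cost of a bias that can accumulate over the nuisance parameters. The next example shows such accumulation for the profile score. It also shows a limit on what any method can achieve.

**Example 1.** There are $N$ strata with $m$ pairs each. In stratum $j$, the two random effects of a pair have common variance $\psi_1$ and covariance $\tau_j=\psi_{j+1}$. Different pairs are independent, and each random effect is observed once with error. Another $m$ observations consist of error only. Hence $r=N+2$ and $n=(2N+1)m$. The parameter of interest is the total variance $\sigma=\psi_1+\psi_r$, and the nuisance parameters are $\tau_1,\dots,\tau_N$ and $\psi_r$.

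Let $W^P$ be the signed profile score statistic for the hypothesis $\sigma=1$. That is, $W^P$ is the score for $\sigma$ divided by the square root of the efficient information. Both are evaluated at a root of the nuisance score at which the covariance matrix of $Y$ is positive definite.

**Proposition 1.** *The following hold in Example 1.*

*(i) Suppose $\psi_1=\psi_r=1/2$ and $\tau_j=0$ for all $j$, and let $N,m\to\infty$ with $\log N=O(\log m)$. The root defining $W^P$ exists and is unique with probability tending to one. If $N/m^3\to a<\infty$, then $W^P\to\mathrm N(2a^{1/2},1)$ in distribution. If $N/m^3\to\infty$, then $W^P\to\infty$ in probability.*

*(ii) Suppose $m$ is fixed and $N\to\infty$. Then no estimator of $\sigma$ satisfies (2) with*
$$
\mathbb A=\{\psi:\psi_r=1/2,\ |\sigma-1|\le1/8,\ \textstyle\max_j|\tau_j|\le1/3\}.
$$

All proofs are in the Supplementary material. Since $N/m^3\sim8r^4/n^3$, part (i) says that the coverage of the profile score interval tends to zero when $r/n^{3/4}\to\infty$. This is a higher-order form of the problem of Neyman and Scott (1948). The same relation between $N$ and $m$ is known for modified profile likelihoods in stratified models (Sartori, 2003). Part (ii) says that (2) can be unattainable when $r/n$ tends to a positive constant, however small.

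## 3 Model and estimator

We remove $\beta$ in the same way as the restricted likelihood does. If the columns of $V$ are an orthonormal basis for the null space of $X^{\mathsf T}$, then $V^{\mathsf T}Y$ satisfies (1) with mean zero and design matrix $V^{\mathsf T}Z$. Except where $X$ appears explicitly, we assume this has been done and let $n$ denote the reduced sample size. Then
$$
Y\sim\mathrm N\{0,\Sigma(\psi)\},\qquad \Sigma(v)=\sum_{j=1}^rv_jK_j,
$$
for known symmetric matrices $K_j$, with $K_r=I_n$. We assume the $K_j$ are linearly independent, so that $\psi$ is identifiable. Note that $\Sigma(\psi)\ge\psi_rI_n$ on $\mathbb P$.

Following Ekvall and Bottai (2025), define
$$
A(v,\psi)=\Sigma(\psi)^{-1/2}\Sigma(v)\Sigma(\psi)^{-1/2},\qquad \bar a(\psi)=\sup_{v\ne0}\frac{\|A(v,\psi)\|}{\|A(v,\psi)\|_F},
$$
where $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The matrix $J(\psi)=2\mathcal I(\psi)$ satisfies $v^{\mathsf T}J(\psi)v=\|A(v,\psi)\|_F^2$. These definitions make sense whenever $\Sigma(\psi)$ is positive definite, even if $\psi\notin\mathbb P$.

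Let $e_j$ be the $j$th standard basis vector. The matrices $Q_j=A\{J(\psi)^{-1/2}e_j,\psi\}$ are orthonormal in the Frobenius inner product. Define the *leverage* by
$$
h(\psi)=\Big\|\sum_{j=1}^rQ_j^2\Big\|. \tag{3}
$$
Any orthonormal basis for the span of the $Q_j$ gives the same value, and enlarging the span cannot decrease it. If the $K_j$ are diagonal, $h(\psi)$ is the largest diagonal element of the hat matrix in the weighted regression of the $Y_i^2$ on the diagonals of the $K_j$. Small leverage is thus an analogue of the condition of Huber (1973) for least squares.

Taking the trace of the sum in (3), and using the Cauchy–Schwarz and triangle inequalities, gives
$$
\max\{r/n,\ \bar a(\psi)^2\}\le h(\psi)\le r\,\bar a(\psi)^2. \tag{4}
$$
For fixed $r$, therefore, $h$ and $\bar a^2$ have the same order. For large $r$ the upper bound can be very loose. In Example 1, every $A(v,\psi)$ is a linear combination of $2N+1$ mutually orthogonal projections of rank $m$. Hence $h(\psi)\le1/m$ for all $N$ and $\psi$.

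We next define one corrected scoring step. Let $\check\psi(y)$ be a preliminary estimator, regarded as a function of the data $y$, and let $\lambda\ge0$. Put
$$
W=\Sigma(\check\psi)+\lambda I_n,\qquad G(y)=W^{-1}[K_1W^{-1}y,\dots,K_rW^{-1}y]\,J(\check\psi+\lambda e_r)^{-1}.
$$
Then $G(Y)^{\mathsf T}Y$ is the Fisher scoring update from $\check\psi+\lambda e_r$.

For $F:\mathbb R^n\to\mathbb R^{n\times r}$, let $\mathcal DF$ be the $r\times r$ matrix of divergences
$$
(\mathcal DF)_{ij}=\operatorname{div}(K_iFe_j).
$$
For sufficiently regular $F$, Stein's identity gives
$$
\mathsf E_\psi\{F(Y)^{\mathsf T}Y\}=\mathsf E_\psi\{\mathcal DF(Y)\}^{\mathsf T}\psi .
$$
Thus $F(Y)^{\mathsf T}Y$ is unbiased if $\mathcal DF=I_r$. This equation does not involve $\psi$, because $\Sigma$ is linear in $\psi$. It holds for $F=G$ when $W$ is constant, but not in general. We solve it approximately by the recursion
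$$
\rho_0=I_r,\qquad\rho_{i+1}=\rho_i-\mathcal D(G\rho_i),\qquad F=G(\rho_0+\dots+\rho_{k-1}), \tag{5}
$$
which gives $\mathcal DF=I_r-\rho_k$. The *corrected update* is
$$
(\mathcal T_\lambda\check\psi)(y)=F(y)^{\mathsf T}y .
$$
It is defined on any open set where $\check\psi$ is infinitely differentiable and $W$ is positive definite.

A single step requires $W$ to be a good relative approximation of $\Sigma(\psi)+\lambda I_n$. That is hard to arrange directly for $\lambda=0$, but automatic for very large $\lambda$. We therefore decrease $\lambda$ gradually. Fix an integer $b\ge1$ and $\delta\in(0,1)$, and let
$$
k=\lceil6/\delta\rceil,\qquad k'=1+\lceil(8b+16)/\delta\rceil .
$$
Let $\lambda_1$ be the smallest integer power of $n$ that is at least $n^{b+1}\|Y\|^2$, and let $\lambda_{i+1}=n^{-\delta/4}\lambda_i$. Starting from the zero function, define
$$
\hat\psi=(\mathcal T_0\,\mathcal T_{\lambda_{k'}}\cdots\mathcal T_{\lambda_1}0)(Y). \tag{6}
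$$
The $\lambda_i$ are treated as constants when differentiating. If some step is undefined at $Y$, or if $\Sigma(\hat\psi)$ is not positive definite, set $\hat\psi=e_r$. The estimator is not constrained to lie in $\mathbb P$.

## 4 Approximate distributions

### 4.1 Finite-sample bounds

Define
$$
\mathbb P(b,\delta)=\Big\{\psi\in\mathbb P:\ \|\Sigma(\psi)\|\le n^b\psi_r,\ \ \sup_{t\ge0}h(\psi+te_r)\le n^{-\delta}\Big\}.
$$
The definition places no lower bound on the eigenvalues of $\Psi(\psi)$.

**Theorem 1.** *For any $\gamma,d>0$ there is a constant $C$, depending only on $b,\delta,\gamma$ and $d$, such that the following holds for every design, every $\psi\in\mathbb P(b,\delta)$ and every $c\neq0$. With probability at least $1-Cn^{-d}$, the estimator (6) satisfies*
$$
\frac{|c^{\mathsf T}(\hat\psi-\psi^\circ)|}{s(c,\psi)}\le n^\gamma h(\psi)^{1/2},\qquad \|A(\hat\psi-\psi,\psi)\|\le n^\gamma h(\psi)^{1/2}. \tag{7}
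$$
*Moreover,*
$$
\sup_{t\in\mathbb R}\left|\mathrm P_\psi\left\{\frac{c^{\mathsf T}(\hat\psi-\psi)}{s(c,\hat\psi)}\le t\right\}-\Phi(t)\right|\le Cn^\gamma h(\psi)^{1/2}, \tag{8}
$$
*and the same bound holds with $s(c,\psi)$ in place of $s(c,\hat\psi)$.*

The first bound in (7) says that, in any given direction, the estimator behaves as if scoring had been started at the true parameter. The second says that $\Sigma(\psi)$ is estimated with small relative error in spectral norm. Consequently, so is every standard error.

Taking $\gamma<\delta/2$ gives (2) with $\mathbb A=\mathbb P(b,\delta)$. The dimension $r$ enters only through the leverage. In Example 1 the theorem applies whenever $N$ is bounded by a fixed power of $m$, which allows $r\asymp n^{1-\delta}$ for every $\delta\in(0,1)$. By Proposition 1(ii), the bound $n^{-\delta}$ on the leverage cannot be replaced by a small constant if (2) is to hold.

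For $\alpha\in(0,1)$, let $\mathbb C(c,\alpha)$ be the interval with endpoints $c^{\mathsf T}\hat\psi\pm\Phi^{-1}(1-\alpha/2)\,s(c,\hat\psi)$. The next result is immediate from (8).

**Corollary 1.** *For any $\gamma>0$ there is a $C=C(b,\delta,\gamma)$ such that, for every design and every $\alpha$,*
$$
\sup_{\psi\in\mathbb P(b,\delta)}\ \sup_{c\ne0}\big|\mathrm P_\psi\{c^{\mathsf T}\psi\in\mathbb C(c,\alpha)\}-(1-\alpha)\big|\le Cn^{\gamma-\delta/2}.
$$

Uniformity in $c$ also covers ratios such as heritabilities. For linearly independent $c$ and $c'$, the Fieller set $\{t:0\in\mathbb C(c-tc',\alpha)\}$ covers $c^{\mathsf T}\psi/c'^{\mathsf T}\psi$ with the same error bound, whenever the denominator is nonzero.

### 4.2 Independent clusters and crossed random effects

Suppose the random effects are grouped by factors:
$$
Y=X\beta+\sum_lZ^{(l)}U^{(l)}+E,\qquad U^{(l)}\sim\mathrm N(0,I_{m_l}\otimes\Psi_l). \tag{9}
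$$
The $U^{(l)}$ are independent. Factor $l$ has $m_l$ levels and an unstructured covariance matrix $\Psi_l\in\mathbb R^{q_l\times q_l}$, so $r=1+\sum_lq_l(q_l+1)/2$.

The following condition says that, if all effects were fixed, a positive fraction of the contrasts for each factor could be estimated with the usual precision.

**Condition 1.** For a constant $\kappa\ge1$, there are at most $\kappa$ factors, and $\nu=n-\operatorname{rank}[X,Z]\ge n/\kappa$. For each $l$ there are a positive definite $\Lambda_l$, a matrix $C_l\in\mathbb R^{m_l\times m_l'}$ with $m_l'\ge m_l/\kappa$ orthonormal columns, and a matrix $M_l$ such that

1. $Z^{(l)\mathsf T}Z^{(l)}\le I_{m_l}\otimes\Lambda_l$ and $M_lM_l^{\mathsf T}\le\kappa I_{m_l'}\otimes\Lambda_l^{-1}$;
2. $M_lZ^{(l)}=C_l^{\mathsf T}\otimes I_{q_l}$, $M_lX=0$, and $M_lZ^{(l')}=0$ for $l'\ne l$.

Under this condition a moment estimator is a good enough starting point for a single step. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $[X,Z]$. Split $M_l$ into $m_l'$ blocks $M_{li}$ of $q_l$ rows each, and define $\check\psi$ by
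$$
\check\psi_r=\frac{\|\Pi Y\|^2}{\nu},\qquad\check\Psi_l=\frac1{m_l'}\sum_{i=1}^{m_l'}M_{li}(YY^{\mathsf T}-\check\psi_rI_n)M_{li}^{\mathsf T}. \tag{10}
$$

**Theorem 2.** *Assume (9) and Condition 1. Then, for a constant $C_\kappa$ depending only on $\kappa$,*
$$
\sup_{\psi\in\mathbb P}h(\psi)\le C_\kappa\max_l\,(q_l/m_l).
$$
*If also $\max_l(q_l/m_l)\le n^{-\delta}$, then the conclusions of Theorem 1 hold for every $\psi\in\mathbb P$, with $\hat\psi=(\mathcal T_0\check\psi)(Y)$ in place of (6) and with $C$ depending only on $\kappa,\delta,\gamma$ and $d$.*

We verify Condition 1 in two settings. Fix $c_1>1$ and $c_2\ge1$.

*(a) Independent clusters.* For $i\le m_1$, let $Y_i=X_i\beta+Z_iU_i+E_i$ with $U_i\in\mathbb R^{q_1}$. Assume $c_2^{-1}I\le Z_i^{\mathsf T}Z_i\le c_2I$ and $n\ge c_1q_1m_1$. These are the conditions on $Z$ used by Ekvall and Bottai (2025).

*(b) Two crossed factors.* For $(i,j)$ in a set of observed cells, let
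$$
Y_{ij}=X_{ij}\beta+Z_{ij}(U^{(1)}_i+U^{(2)}_j)+E_{ij},
$$
where both random effects have dimension $q_1$. Assume $c_2^{-1}I\le Z_{ij}^{\mathsf T}Z_{ij}\le c_2I$ and $n\ge c_1q_1(m_1+m_2)$. Assume also that, for some $d_l\ge2$, each level of factor $l$ occurs in between $d_l$ and $c_2d_l$ observed cells. The pattern of observed cells is otherwise arbitrary, and may be sparse or disconnected.

In both settings it is enough that the eigenvalue bounds hold after a common invertible transformation of the random effect covariates. Cluster and cell sizes can therefore grow.

**Corollary 2.** *Assume (a) or (b), and let $m_{\min}=\min_lm_l$. There is a $c_3>0$, depending only on $c_1$ and $c_2$, such that if $pq_1\le c_3m_{\min}$ and $q_1/m_{\min}\le n^{-\delta}$, then the intervals based on the estimator in Theorem 2 satisfy*
$$
\sup_{\psi\in\mathbb P}\ \sup_{c\ne0}\big|\mathrm P_\psi\{c^{\mathsf T}\psi\in\mathbb C(c,\alpha)\}-(1-\alpha)\big|\le Cn^\gamma(q_1/m_{\min})^{1/2}
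$$
*for every $\gamma>0$, with $C=C(c_1,c_2,\delta,\gamma)$.*

The supremum includes matrices $\Psi_l$ of any rank and with arbitrarily large eigenvalues.

## 5 Final remarks

Polynomially small leverage is sufficient for efficient inference on each covariance parameter, on the sets described above. Leverage bounded by a small constant is not. We do not know what happens in between, for example when the leverage decreases logarithmically. For fixed $r$, Shedden and Ekvall (2026a) need only $\bar a\to0$, so their coverage result is not contained in ours. We also do not know whether the bound on $\|\Sigma(\psi)\|/\psi_r$ can be removed from Theorem 1 for general designs.

The contribution here is theoretical. The estimator is explicit and requires no optimization, but it involves nested derivatives whose order grows as $\delta$ decreases. We have not tracked the constants or studied numerical performance. Normality is used throughout, in particular in Stein's identity.

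## Supplementary material

### S1 Notation and tools

For a random matrix or vector $H$, let $\|H\|_p=(\mathsf E\|H\|^p)^{1/p}$. In Sections S1–S4, $p$ denotes the order of a moment. Write $H\prec\zeta$ if, for all $p\ge1$ and $\gamma>0$,
$$
\|H\|_p\le Cn^\gamma\zeta .
$$
Here $C$ may depend on $p,\gamma,b,\delta,\kappa$ and on orders of derivatives. It may not depend on $n$, $r$, the design, $\psi$, or any deterministic vectors involved. An event has *overwhelming probability* if its complement has probability at most $C_dn^{-d}$ for every $d$. Since the constants in the theorems can be enlarged, we may assume that $n$ is large.

**Standard coordinates.** Fix the true $\psi$ and a level $\lambda\ge0$. Let $\psi^\lambda=\psi+\lambda e_r$ and
$$
y=\Sigma(\psi^\lambda)^{-1/2}Y,\qquad\theta=J(\psi^\lambda)^{1/2}\psi,\qquad Q_j=A\{J(\psi^\lambda)^{-1/2}e_j,\psi^\lambda\},\qquad h=h(\psi^\lambda).
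$$
Put $Q(v)=\sum_jv_jQ_j$ and $B(x)=[Q_1x,\dots,Q_rx]$, so that $B(x)v=Q(v)x$. Then
$$
y\sim\mathrm N\{0,Q(\theta)\},\qquad 0<Q(\theta)\le I,\qquad\|Q(v)\|_F=\|v\|,\qquad\|\theta\|\le n^{1/2}.
$$
We will always have $h\le1$. By (4), then, $r\le n$ and $h\ge1/n$.

The corrected update commutes with this change of coordinates. To see this, suppose $y=PY$ and $\psi=T\theta$. Then $G$ becomes $P^{-\mathsf T}GT^{-\mathsf T}$. If $F$ is transformed in the same way, $\mathcal DF$ becomes $T^{\mathsf T}(\mathcal DF)T^{-\mathsf T}$. Hence $\rho_i$ becomes $T^{\mathsf T}\rho_iT^{-\mathsf T}$, and the update is multiplied by $T^{-1}$. We may thus compute with $Q_j$ in place of $K_j$ and with
$$
W=I+Q(\check\theta-\theta),\qquad \check\theta=J(\psi^\lambda)^{1/2}\check\psi .
$$

**Gaussian inequalities.** In moment bounds, $x,z,g$ and their subscripted or primed versions denote standard normal vectors of the required dimensions. They are independent of each other and of $y$. We call a function *smooth* if it is infinitely differentiable and it and all its derivatives grow at most polynomially. We write $Df[x]$ for the directional derivative. For vector-valued $f$, $\nabla f$ is the transposed Jacobian, so $Df[x]=(\nabla f)^{\mathsf T}x$.

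We use three facts, often conditionally.

**(G1)** If $T$ is a linear map into a normed space and $P$ is a real matrix, then $\|T(Pg)\|_p\le\|P\|\,\|T(g')\|_p$.

This follows from Jensen's inequality, since $\|P\|g'$ is distributed as $Pg$ plus an independent centered normal vector. Taking $P$ to be a single column $v$ gives $\|T(v)\|\le2\|v\|\,\|T(g')\|_p$.

**(G2)** Let $H$ be a real $d_1\times d_2$ matrix that is linear in $g$, and let $\varsigma^2=\max\{\|\mathsf EHH^{\mathsf T}\|,\|\mathsf EH^{\mathsf T}H\|\}$. Then $\mathrm P(\|H\|\ge t)\le(d_1+d_2)\exp\{-t^2/(2\varsigma^2)\}$ (Tropp, 2012, Theorem 1.5). In particular, $H\prec\varsigma$ if $d_1,d_2\le n^2$.

**(G3)** If $f$ is smooth with values in a finite-dimensional normed space, then $\|f(y)-\mathsf Ef(y)\|_p\le(\pi/2)\|Df(y)[x]\|_p$.

With an independent copy of $y$ in place of $x$, this is Theorem 2.2 of Pisier (1986). The stated form then follows from (G1).

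**Bounds on all derivatives.** For a smooth matrix-valued $f$, write $f=\mathcal O(\zeta)$ if
$$
D^jf(y)[x_1,\dots,x_j]\prec\zeta\qquad\text{for every }j\ge0.
$$
The function may depend on auxiliary standard normal vectors, which are then included in the moments. Write $f=\mathcal O_1(\zeta)$ if both $f=\mathcal O(\zeta)$ and $\nabla(f^{\mathsf T}g)=\mathcal O(\zeta)$, where $g$ is a new auxiliary vector.

Both kinds of bound are preserved by $f\mapsto Df[x]$ and by averaging over an auxiliary vector. Both also multiply under matrix products. For $\mathcal O$ this follows from the Leibniz rule and Hölder's inequality. For $\mathcal O_1$, write
$$
\nabla\{(f_1f_2)^{\mathsf T}g\}=\nabla(f_1^{\mathsf T}g)f_2+\big[\nabla(f_2^{\mathsf T}v)\big]_{v=f_1^{\mathsf T}g},
$$
differentiate by the Leibniz rule, and apply (G1) to $g$ in the terms arising from the second summand. Finally, (G1) shows that, for deterministic $v$,
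$$
f=\mathcal O_1(\zeta)\quad\Longrightarrow\quad\nabla(f^{\mathsf T}v)=\mathcal O(\|v\|\zeta). \tag{11}
$$

### S2 Three lemmas

The first lemma shows how the leverage controls the random matrices that arise.

**Lemma 1.** *For deterministic, possibly complex, matrices $P,P_1,P_2$,*
$$
Q(Pg)\prec h^{1/2}\|P\|,\qquad B(Px)\prec\|P\|,\qquad B(P_1x)^{\mathsf T}PB(P_2z)\prec h^{1/2}\|P_1\|\|P\|\|P_2\|.
$$

*Proof.* By separating real and imaginary parts, we may assume the matrices are real. By (G1), those multiplying $g$, $x$ and $z$ may be replaced by identities. The first two bounds then follow from (G2), because
$$
\mathsf EQ(g)^2=\mathsf EB(x)B(x)^{\mathsf T}=\sum_jQ_j^2,\qquad\mathsf EB(x)^{\mathsf T}B(x)=I_r.
$$

For the third, take $\|P\|=1$ and condition on $z$. The two variances in (G2) are at most $h\|B(z)\|^2$ and $\|H\|^2$, where $H$ is the $nr\times r$ matrix of the map $v\mapsto\{Q(v)PQ_iz\}_{i\le r}$. It remains to show $H\prec h^{1/2}$.

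The matrix $H$ is linear in $z$. For $v\in\mathbb R^r$ and $w=(w_1,\dots,w_r)\in\mathbb R^{nr}$,
$$
\mathsf E\|Hv\|^2=\sum_i\|Q(v)PQ_i\|_F^2\le h\|v\|^2
$$
and
$$
\mathsf E\|H^{\mathsf T}w\|^2=\sum_j\Big\|\sum_iQ_iP^{\mathsf T}Q_jw_i\Big\|^2\le h\sum_{i,j}\|Q_jw_i\|^2\le h^2\|w\|^2 .
$$
Another application of (G2) completes the proof. ∎

The second lemma is a matrix version of Meyer's inequality for the Gaussian divergence; see Maas (2010) for versions in Banach spaces. We give a direct proof. For a smooth, real, matrix-valued $f(y;x)$ that is linear in $x\in\mathbb R^n$ and has at most $n$ rows, define
$$
f^\sharp(y)=f(y;y)-\sum_{i,j}Q(\theta)_{ij}\,\partial_if(y;e_j),
$$
where $\partial_i$ acts on the first argument. By Stein's identity, $\mathsf Ef^\sharp=0$.

**Lemma 2.** *If $f(y;x)=\mathcal O(\zeta)$, then $f^\sharp=\mathcal O(\zeta)$.*

*Proof.* We first show that, for even $p$,
$$
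\|f^\sharp\|_p\le C_pn^{1/p}\max_{j<p}\|D^jf(y;x)[x_1,\dots,x_j]\|_p. \tag{12}
$$
Replacing $f$ by $f\{Q(\theta)^{1/2}\cdot\,;Q(\theta)^{1/2}\cdot\}$ and using (G1), we may assume $y$ is standard normal. Then
$$
f^\sharp(y)=\mathsf E_x\,\frac{d}{dt}\Big|_{t=0}\exp(tx^{\mathsf T}y-t^2\|x\|^2/2)\,f(y-tx;x).
$$
Define the multilinear form $T(H_1,\dots,H_p)=\operatorname{tr}(H_1H_2^{\mathsf T}\cdots H_{p-1}H_p^{\mathsf T})$. It satisfies
$$
\|H\|^p\le T(H,\dots,H),\qquad |T(H_1,\dots,H_p)|\le n\prod_i\|H_i\|.
$$
Use the representation of $f^\sharp$ in each of the $p$ arguments, with independent $x_1,\dots,x_p$. Shifting the mean of $y$ by $\sum_it_ix_i$ gives
$$
\mathsf ET(f^\sharp,\dots,f^\sharp)=\mathsf E\,\frac{\partial^p}{\partial t_1\cdots\partial t_p}\Big|_{t=0}\exp\Big(\sum_{i<j}t_it_jx_i^{\mathsf T}x_j\Big)\,T\Big[\Big\{f\Big(y+\sum_{j\ne i}t_jx_j;x_i\Big)\Big\}_{i\le p}\Big].
$$

The derivative is a sum whose number of terms depends only on $p$. In each term, some disjoint pairs $\{i,j\}$ contribute factors $x_i^{\mathsf T}x_j$. Each unpaired index $j$ differentiates one argument of $T$, other than the $j$th, in the direction $x_j$.

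For a pair $\{i,j\}$, the rest of the term is a bilinear form $\omega(x_i,x_j)$, and
$$
\mathsf E\{x_i^{\mathsf T}x_j\,\omega(x_i,x_j)\}=\mathsf E\,\omega(x_i,x_i).
$$
After these substitutions, each argument of $T$ has the distribution of one of the derivatives on the right-hand side of (12). Hölder's inequality gives (12).

For the derivatives of $f^\sharp$, note that
$$
D^jf^\sharp[x_1,\dots,x_j]=(D^jf[x_1,\dots,x_j])^\sharp+\sum_{i=1}^jD^{j-1}f(y;x_i)[(x_l)_{l\ne i}],
$$
and apply (12) conditionally on $x_1,\dots,x_j$. ∎

The third lemma allows an estimate to be inserted into a linear function of the same data. It avoids a supremum over the possible values of the estimate, which could cost a power of $r$. Let
$$
\mathbb U=\{w\in\mathbb C^r:\|Q(w)\|<1/4\}.
$$

**Lemma 3.** *Let $L\ge1$ and $\varepsilon=Lh^{1/2}\le n^{-\delta/4}$. Let $u:\mathbb R^n\to\mathbb R^r$ be smooth and even, with $\|Q(u)\|\le1/8$ everywhere, $Q(u)\prec\varepsilon$ and $\nabla u=\mathcal O(L)$. Let $\varphi(z,w)$ be matrix-valued, linear in $z$ and holomorphic in $w\in\mathbb U$. It may also depend linearly on an auxiliary vector. If $\varphi(z,w)\prec\zeta$ uniformly in $w\in\mathbb U$, then, with $u=u(y)$,*
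$$
\varphi(z,u)-\varphi(z,0)=\mathcal O(\zeta\varepsilon),\qquad\varphi(y,u)-\varphi(y,0)=\mathcal O(\zeta\varepsilon),\qquad\varphi(y,u)=\mathcal O(\zeta).
$$

*Proof.* Let $\varphi^{(m)}$ be the $m$th derivative in $w$. Suppose $\|Q(w)\|\le1/8$. Apply Cauchy's formula to $\varphi(z,w+\sum_it_iv_i)$ on the circles $|t_i|=\{16m\|Q(v_i)\|\}^{-1}$. By Minkowski's inequality,
$$
\varphi^{(m)}(z,w)[v_1,\dots,v_m]\prec\zeta\prod_i\|Q(v_i)\|.
$$
Conditioning and using Lemma 1, we obtain
$$
\varphi^{(m)}(z,u)[g_1,\dots,g_m]\prec\zeta h^{m/2},\qquad\varphi(z,u)-\varphi(z,0)=\int_0^1\varphi^{(1)}(z,tu)[u]\,dt\prec\zeta\varepsilon. \tag{13}
$$

We claim the first bound remains true with $y$ in place of $z$:
$$
H_m:=\varphi^{(m)}(y,u)[g_1,\dots,g_m]\prec\zeta h^{m/2}\qquad(m\ge0). \tag{14}
$$
The matrix $H_m$ is an odd function of $y$, so it has mean zero given all the other vectors. Also,
$$
DH_m[z]=\varphi^{(m)}(z,u)[g_1,\dots,g_m]+\varphi^{(m+1)}(y,u)[g_1,\dots,g_m,(\nabla u)^{\mathsf T}z].
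$$
By (G3), (G1) and (13),
$$
\|H_m\|_p\le Cn^\gamma\zeta h^{m/2}+C\|\nabla u\|_{2p}\|H_{m+1}\|_{2p}.
$$
Thus, if $H_m\prec t\zeta h^{m/2}$ for all $m$, then $H_m\prec(1+t\varepsilon)\zeta h^{m/2}$ for all $m$. The premise holds with $t=n^{1/2}$, by (13), the single-column case of (G1), and $\|y\|\prec n^{1/2}$. Applying the implication $\lceil2/\delta\rceil$ times proves (14).

Now take $j\ge1$ derivatives of $\varphi(y,u)-\varphi(y,0)$ in the directions $x_1,\dots,x_j$. When $j=1$, one term is $\varphi(x_1,u)-\varphi(x_1,0)$, which is covered by (13). Every other term has the form
$$
\varphi^{(m)}(x_0,u)[D^{I_1}u,\dots,D^{I_m}u],\qquad m\ge1.
$$
Here $I_1,\dots,I_m$ are disjoint nonempty subsets of $\{1,\dots,j\}$, and $D^I$ differentiates in the directions $x_i$, $i\in I$. The vector $x_0$ is either $y$ or an $x_i$ whose index is in none of the sets.

Choose $i_l\in I_l$ and write $D^{I_l}u=(D^{I_l\setminus\{i_l\}}\nabla u)^{\mathsf T}x_{i_l}$. Each $x_{i_l}$ occurs only once in the term. Hence (G1) replaces $D^{I_l}u$ by $g_l$, at the cost of a factor that is $\prec L$. By (13) or (14), the term is $\prec\zeta\varepsilon^m$.

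The case $j=0$ follows from oddness and (G3), which proves the second assertion. The first follows from the same expansion with $x_0=z$, together with (13). The third follows from the second, since $\varphi(y,0)=\mathcal O(\zeta)$ by (G1). ∎

### S3 One corrected step

Call an estimator *$L$-stable at level $\lambda$* if, in the standard coordinates for $\lambda$, it agrees on an open set of overwhelming probability with a smooth, even function $\check\theta$ such that
$$
\nabla\check\theta=\mathcal O(L),\qquad Q(\mathsf E\check\theta-\theta)\prec L/n.
$$
We call $\check\theta$ a representative. It is used only in the proofs and may depend on $\psi$.

Let $\theta^\circ=B(y)^{\mathsf T}y$. Then $\mathsf E\theta^\circ=\theta$ and $\nabla\theta^\circ=2B(y)=\mathcal O(1)$.

**Proposition 2.** *Suppose $\check\psi$ is $L$-stable at level $\lambda$, with $L\ge1$ and $\varepsilon=Lh^{1/2}\le n^{-\delta/4}$. Then $\mathcal T_\lambda\check\psi$ is $1$-stable at level $\lambda$. It has a representative $\theta^+$ such that*
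$$
\nabla(\theta^+-\theta^\circ)=\mathcal O(\varepsilon),\qquad\mathsf E\theta^+-\theta\prec n^{-1},\qquad Q(\theta^+-\theta)\prec h^{1/2}. \tag{15}
$$

*Proof. Step 1: truncation.* Let $\tilde u=\check\theta-\theta$. For $j\ge1$, Lemma 1 gives
$$
D^jQ(\tilde u)[x_1,\dots,x_j]=Q\{(D^{j-1}\nabla\tilde u[x_2,\dots,x_j])^{\mathsf T}x_1\}\prec Lh^{1/2}.
$$
Together with (G3) and $L/n\le\varepsilon$, this shows
$$
Q(\check\theta-\theta)=\mathcal O(Lh^{1/2}). \tag{16}
$$

Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function equal to one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Define
$$
\xi=\operatorname{tr}[\{8Q(\tilde u)\}^{2k}],\qquad u=\chi(\xi)\tilde u.
$$
Then $u$ is smooth and even, $\|Q(u)\|\le1/8$ everywhere, and $Q(u)\prec\varepsilon$. Since $\xi=\mathcal O(n\varepsilon^{2k})=\mathcal O(n^{-2})$, the open set $\{\xi<1/2\}$ has overwhelming probability. On that set $u=\tilde u$.

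We also have $\tilde u=\mathcal O(n^{1/2})$ and $\nabla\xi=\mathcal O(n^{1/2}L)$, so the product and chain rules give the crude bound $\nabla u=\mathcal O(nL)$. By the Cauchy–Schwarz inequality, the event $\{\xi\ge1/2\}$ therefore contributes less than any power of $n$ to the moments of $\nabla u$ and its derivatives. Hence $\nabla u=\mathcal O(L)$, and $u$ satisfies the conditions of Lemma 3.

Define $G$, $\rho_i$, $F$ and $\theta^+=F^{\mathsf T}y$ using $W=I+Q(u)$. All of them are smooth. The functions $G$ and $F$ are odd, while the $\rho_i$ and $\theta^+$ are even. Differentiation is local, so $\theta^+$ agrees with the actual update on an open set of overwhelming probability.

*Step 2: the uncorrected update.* For $w\in\mathbb U$, let
$$
R=\{I+Q(w)\}^{-1},\qquad J_w=\{\operatorname{tr}(Q_iRQ_jR)\}_{i,j},\qquad\Gamma(z,w)=RB(Rz)J_w^{-1}.
$$
We have $\|R-I\|\le1/3$, and hence $\|RQ(v)R-Q(v)\|_F\le(7/9)\|v\|$. Since the $Q_j$ are orthonormal, $\|J_w-I\|\le7/9$. Thus $\Gamma$ is holomorphic on $\mathbb U$, and $\Gamma(z,w)\prec1$ uniformly by Lemma 1. Note that $G=\Gamma(y,u)$ and $\Gamma(z,0)=B(z)$.

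The vector
$$
t=\Gamma(z,w)^{\mathsf T}x=J_w^{-1}(x^{\mathsf T}RQ_jRz)_{j\le r}
$$
is symmetric in $x$ and $z$. Let $H(z,w)=\nabla_wt\in\mathbb C^{r\times r}$, with $x$ as auxiliary vector. Differentiating in the direction $v$ gives
$$
\begin{aligned}
J_wH^{\mathsf T}v={}&-\{B(Rz)^{\mathsf T}RB(Rx)+B(Rx)^{\mathsf T}RB(Rz)\}v\\
&+\big(\operatorname{tr}[Q_jR\{Q(v)RQ(t)+Q(t)RQ(v)\}R]\big)_{j\le r}.
\end{aligned}
$$
The matrix in braces in the first line is $\prec h^{1/2}$ by Lemma 1. By Bessel's inequality, the vector in the second line has norm at most $2\|R\|^3\|Q(t)\|\|v\|$. Lemma 1, applied conditionally on $z$, gives $Q(t)\prec h^{1/2}$. Hence $H(z,w)\prec h^{1/2}$ uniformly on $\mathbb U$.

Let $\Delta=G-B(y)$. By the symmetry of $t$ and the chain rule,
$$
\nabla(\Delta^{\mathsf T}x)=\Gamma(x,u)-\Gamma(x,0)+(\nabla u)H(y,u).
$$
Applying Lemma 3 to $\Gamma$ and to $H$ now gives
$$
\Delta=\mathcal O_1(\varepsilon). \tag{17}
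$$

*Step 3: the corrections.* We have $\nabla\{B(y)^{\mathsf T}g\}=B(g)$ and $\nabla\{B(y)^{\mathsf T}B(x)g\}=B\{Q(g)x\}$. Lemma 1 therefore gives
$$
B(y)=\mathcal O_1(1),\qquad B(x)^{\mathsf T}=\mathcal O_1(1),\qquad B(x)^{\mathsf T}B(y)=\mathcal O_1(h^{1/2}). \tag{18}
$$
The operator $\mathcal D$ can be written as $\mathcal Df=\mathsf E_x\{B(x)^{\mathsf T}Df[x]\}$. Since $\mathsf EB(x)^{\mathsf T}B(x)=I_r$, the recursion (5) becomes
$$
\rho_{i+1}=-\mathsf E_x\{B(x)^{\mathsf T}B(y)\,D\rho_i[x]\}-\mathsf E_x\{B(x)^{\mathsf T}D(\Delta\rho_i)[x]\}.
$$
By (17), (18) and induction, $\rho_i=\mathcal O_1(\varepsilon^i)$ for $i\le k$. Consequently,
$$
F_0:=F-B(y)=\Delta\sum_{i=0}^{k-1}\rho_i+B(y)\sum_{i=1}^{k-1}\rho_i=\mathcal O_1(\varepsilon),\qquad\mathcal DF_0=-\rho_k.
$$

*Step 4: conclusion.* Let $f(y;x)=F_0(y)^{\mathsf T}x$. Then $f^\sharp=F_0^{\mathsf T}y-(\mathcal DF_0)^{\mathsf T}\theta$, and so
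$$
\theta^+-\theta^\circ=f^\sharp-\rho_k^{\mathsf T}\theta.
$$
The first term has mean zero. The second is $\prec n^{1/2}\varepsilon^k\le n^{-1}$, by the choice of $k$. This proves the second bound in (15).

Taking gradients,
$$
\nabla(\theta^+-\theta^\circ)=F_0+(\nabla f)^\sharp-\nabla(\rho_k^{\mathsf T}\theta).
$$
The three terms are $\mathcal O(\varepsilon)$ by Step 3, Lemma 2 and (11), respectively. This is the first bound in (15). It follows that $\nabla\theta^+=\mathcal O(1)$, so the update is $1$-stable. The third bound is (16), applied to $\theta^+$ with $L=1$. ∎

### S4 Proof of Theorem 1

We first show how stability passes between levels. Suppose $\lambda'\le\lambda$ and $\Sigma(\psi^\lambda)\le L\Sigma(\psi^{\lambda'})$. The standardized data are related by $y=Py'$, where
$$
P=\Sigma(\psi^\lambda)^{-1/2}\Sigma(\psi^{\lambda'})^{1/2},\qquad\|P\|\le1,\qquad\|P^{-1}\|^2\le L.
$$
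Since $A(v,\psi^{\lambda'})=P^{-1}A(v,\psi^\lambda)P^{-\mathsf T}$, both the spectral and the Frobenius norm of $A(v,\cdot)$ increase by at most a factor $L$. In particular, $\theta'=T\theta$ with $\|T\|\le L$. A representative $\check\theta(y)$ becomes $T\check\theta(Py')$. By the chain rule and (G1), an estimator that is $1$-stable at level $\lambda$ is therefore $L$-stable at level $\lambda'$.

Next, $1\le Y^{\mathsf T}\Sigma(\psi)^{-1}Y\le n^2$ with overwhelming probability. On that event $\psi_r\le\|Y\|^2\le n^{b+2}\psi_r$, and hence
$$
n^{b+1}\psi_r\le\lambda_1\le n^{2b+4}\psi_r.
$$
This interval contains at most $b+4$ integer powers of $n$. By a union bound, it suffices to prove (7) for each fixed $\lambda_1$ in the interval. Any such value satisfies $\lambda_1\ge n\|\Sigma(\psi)\|$ and $\lambda_{k'}\le\psi_r$.

The zero estimator is $1$-stable at level $\lambda_1$, because $\|Q(\theta)\|\le1/n$ at that level. We now alternate between Proposition 2 and the change of level, with $L=n^{\delta/4}$. The condition $Lh^{1/2}\le n^{-\delta/4}$ holds at every level because $\psi\in\mathbb P(b,\delta)$. The number of steps depends only on $b$ and $\delta$. Thus $\mathcal T_{\lambda_{k'}}\cdots\mathcal T_{\lambda_1}0$ is $1$-stable at level $\lambda_{k'}$.

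Since $\Sigma(\psi^{\lambda_{k'}})\le2\Sigma(\psi)$, the same estimator is $2$-stable, equivalently $1$-stable, at level zero. A last application of Proposition 2 gives (15) at level zero, with $\varepsilon=h^{1/2}$ and $h=h(\psi)$.

At level zero, $\theta^\circ=J(\psi)^{1/2}\psi^\circ$. Let $v$ be the unit vector proportional to $J(\psi)^{-1/2}c$. With overwhelming probability, the right-hand side of (6) is defined and satisfies
$$
\frac{c^{\mathsf T}(\hat\psi-\psi^\circ)}{s(c,\psi)}=2^{-1/2}v^{\mathsf T}(\theta^+-\theta^\circ),\qquad A(\hat\psi-\psi,\psi)=Q(\theta^+-\theta).
$$
Both right-hand sides are $\prec h^{1/2}$, by (15) and (G3). In particular, $\Sigma(\hat\psi)$ is positive definite with overwhelming probability, so the default value $e_r$ is not used. Markov's inequality gives (7).

For (8), write
$$
\frac{c^{\mathsf T}(\psi^\circ-\psi)}{s(c,\psi)}=2^{-1/2}\{y^{\mathsf T}Q(v)y-\operatorname{tr}Q(v)\}.
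$$
This is a weighted sum of independent centered $\chi^2_1$ variables and has variance one. The sum of the absolute cubes of the weights is at most $\|Q(v)\|\le h^{1/2}$. By the Berry–Esseen theorem, its distribution function is within $Ch^{1/2}$ of $\Phi$.

Put $\eta=n^\gamma h^{1/2}$. We may assume $\eta\le1/2$, since (8) is otherwise trivial. On the event (7),
$$
(1-\eta)\Sigma(\psi)\le\Sigma(\hat\psi)\le(1+\eta)\Sigma(\psi).
$$
It follows that $(1+\eta)^{-2}J(\psi)\le J(\hat\psi)\le(1-\eta)^{-2}J(\psi)$, and hence $|s(c,\hat\psi)/s(c,\psi)-1|\le\eta$. Up to an error $C(h^{1/2}+n^{-1})$, the probability in (8) therefore lies between $\Phi(t-\eta|t|-\eta)$ and $\Phi(t+\eta|t|+\eta)$. Both are within $C\eta$ of $\Phi(t)$, uniformly in $t$, and $n^{-1}\le h$. The same argument applies with $s(c,\psi)$ in the denominator. ∎

### S5 Proofs for Section 4.2

*Proof of Theorem 2.* Condition 1 is preserved when $Y$, $Z^{(l)}$ and $M_l$ are replaced by $V^{\mathsf T}Y$, $V^{\mathsf T}Z^{(l)}$ and $M_lV$. This reduces $n$ by at most a factor $\kappa$, so we may assume that $X$ is absent. By a linear reparameterization and rescaling, we may also assume $\Lambda_l=I$ and $\psi_r=1$. Note that $m_l'q_l=\operatorname{rank}(M_lZ^{(l)})\le n$.

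Write $\Sigma=\Sigma(\psi)$, and let $\Psi_l(v)$ be the value of $\Psi_l$ at the parameter $v\in\mathbb R^r$. Define
$$
\Omega_l=\Psi_l(\psi)+I,\qquad V_l(v)=\Omega_l^{-1/2}\Psi_l(v)\Omega_l^{-1/2},\qquad T_l=\Sigma^{-1/2}Z^{(l)}(I\otimes\Omega_l^{1/2}).
$$
Since $Z^{(l)}(I\otimes\Omega_l)Z^{(l)\mathsf T}\le\Sigma$, we have $\|T_l\|\le1$. Moreover,
$$
A(v,\psi)=\sum_lT_l\{I\otimes V_l(v)\}T_l^{\mathsf T}+v_r\Sigma^{-1}. \tag{19}
$$

Next, let $P_l=(I\otimes\Omega_l^{-1/2})M_l\Sigma^{1/2}$. Condition 1 gives $\|P_l\|^2\le\kappa$ and
$$
P_lA(v,\psi)P_l^{\mathsf T}=I\otimes V_l(v)+v_r\Xi_l,\qquad\Xi_l=(I\otimes\Omega_l^{-1/2})M_lM_l^{\mathsf T}(I\otimes\Omega_l^{-1/2}).
$$
Let $\bar\Xi_l$ be the average of the diagonal blocks of $\Xi_l$, so that $\|\bar\Xi_l\|\le\kappa$, and put $V_l'(v)=V_l(v)+v_r\bar\Xi_l$. Averaging the diagonal blocks in the last display, and using $\Pi A(v,\psi)\Pi=v_r\Pi$, we get
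$$
m_l'\|V_l'(v)\|_F^2\le\kappa^2\|A(v,\psi)\|_F^2,\qquad\nu v_r^2\le\|A(v,\psi)\|_F^2. \tag{20}
$$

Take $v=J(\psi)^{-1/2}g$. Then $\|A(v,\psi)\|_F=\|g\|$ and $h(\psi)=\|\mathsf EA(v,\psi)^2\|$. By (20), $\mathsf Ev_r^2\le1/\nu$. For a unit vector $w$, each coordinate of $V_l'(v)w$ is a linear function of $g$ with variance at most $\kappa^2/m_l'$. Hence $\|\mathsf EV_l'(v)^2\|\le\kappa^2q_l/m_l'$.

The map $H\mapsto\|\mathsf EH^2\|^{1/2}=\sup_{\|w\|=1}\|Hw\|_2$ is a norm on symmetric random matrices. Applying it to (19) gives
$$
h(\psi)^{1/2}\le\kappa\sum_l\{(q_l/m_l')^{1/2}+\nu^{-1/2}\}+\nu^{-1/2}.
$$
Since $m_l'\ge m_l/\kappa$ and $\nu\ge n/\kappa\ge m_l'/\kappa$, the leverage bound follows.

It remains to show that (10) is $1$-stable at level zero. Proposition 2 then applies for large $n$, and the argument in Section S4 gives (7) and (8). The estimator is unbiased and is a quadratic form in the standard normal vector $y$. Its gradient is linear in $y$, so we need only prove $\nabla\check\theta\prec1$.

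For a unit vector $e$, let $v=D\check\psi(y)[e]$. Let $\mathcal U_l(y)$ be the $m_l'\times q_l$ matrix whose rows are the blocks of $P_ly$. Then
$$
v_r=2y^{\mathsf T}\Pi e/\nu,\qquad V_l'(v)=\{\mathcal U_l(y)^{\mathsf T}\mathcal U_l(e)+\mathcal U_l(e)^{\mathsf T}\mathcal U_l(y)\}/m_l'.
$$
By (G1), (G2) and $q_l\le m_l$, we have $\mathcal U_l(y)\prec m_l^{1/2}$. Also $\|\mathcal U_l(e)\|_F\le\kappa^{1/2}$. Therefore
$$
\sup_e|v_r|\prec n^{-1/2},\qquad\sup_e\|V_l(v)\|_F\prec m_l^{-1/2}+(q_l/n)^{1/2}\le Cm_l^{-1/2}.
$$
Finally, (19) gives
$$
\|\nabla\check\theta\|=\sup_e\|A(v,\psi)\|_F\le\sup_e\Big\{\sum_lm_l^{1/2}\|V_l(v)\|_F+n^{1/2}|v_r|\Big\}\prec1. \qquad∎
$$

*Proof of Corollary 2.* We first verify Condition 1 without $X$. In both settings $\nu\ge(1-1/c_1)n$. In (a), take $\Lambda_1=c_2I$, $C_1=I$ and $M_1=(Z^{\mathsf T}Z)^{-1}Z^{\mathsf T}$.

In (b), by symmetry it suffices to consider $l=1$. Take $\Lambda_1=c_2^2d_1I$. Define a positive semi-definite matrix $\mathcal L$ by
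$$
u^{\mathsf T}\mathcal Lu=\min_{w\in\mathbb R^{m_2}}\sum_{(i,j)\text{ observed}}(u_i+w_j)^2 .
$$
Then $\mathcal L\le c_2d_1I$. Each diagonal element of $\mathcal L$ is at least $d_1/2$, because every level of the second factor occurs in at least two cells. Considering the trace, at least $m_1/(4c_2)$ eigenvalues are at least $d_1/4$. Let the columns of $C_1$ be corresponding orthonormal eigenvectors.

Let $\Pi_2$ be the projection onto the orthogonal complement of the columns of $Z^{(2)}$. For every $u\in\mathbb R^{m_1q_1}$,
$$
\|\Pi_2Z^{(1)}u\|^2\ge c_2^{-1}u^{\mathsf T}(\mathcal L\otimes I)u\ge\frac{d_1}{4c_2}\|(C_1^{\mathsf T}\otimes I)u\|^2.
$$
The map $\Pi_2Z^{(1)}u\mapsto(C_1^{\mathsf T}\otimes I)u$ is thus well defined and has squared norm at most $4c_2/d_1$. Extending it by zero on the orthogonal complement of its domain gives $M_1$. So Condition 1 holds without $X$, for some $\kappa=\kappa(c_1,c_2)$.

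To include $X$, arrange each column of $M_lX$ as an $m_l'\times q_1$ matrix. This gives $pq_1$ vectors in $\mathbb R^{m_l'}$. Let the columns of $O_l$ be an orthonormal basis for their orthogonal complement. Replace $C_l$ by $C_lO_l$ and $M_l$ by $(O_l^{\mathsf T}\otimes I)M_l$. Then $m_l'$ decreases by at most $pq_1$, and $\nu$ by at most $p$. With $c_3=1/(2\kappa)$, Condition 1 holds with $2\kappa$ in place of $\kappa$, and Theorem 2 applies. ∎

### S6 Proof of Proposition 1

Take the sum and the difference within each pair, and divide both by $2^{1/2}$. In stratum $j$, their mean squares are independent and distributed as $s_\pm\sim\mu_\pm\chi_m^2/m$, where $\mu_\pm=\sigma\pm\tau_j$. Given $\sigma$, the parameter $\psi_r$ enters the likelihood only through the error-only observations. Its score has a unique root, and it plays no further role.

Dropping the index $j$, a stratum contributes
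$$
\frac m2\left(\frac{s_+-\mu_+}{\mu_+^2}\pm\frac{s_--\mu_-}{\mu_-^2}\right)
$$
to the scores for $\sigma$ and $\tau$, respectively. Its efficient information for $\sigma$ is $m/(\sigma^2+\tau^2)$. Define $x$ and $z$ by $s_\pm=1+x\pm z$.

*(i)* At $\sigma=1$, the score for $\tau$ vanishes exactly when the two fractions above have a common value $w$. Equivalently,
$$
x=w(1+\tau^2),\qquad z=\tau(1+2w). \tag{21}
$$
The contribution to the score for $\sigma$ is then $mw$. Eliminating $w$ gives
$$
\tau^3-z\tau^2+(1+2x)\tau-z=0 .
$$
On the event $\max(|x|,|z|)\le1/4$ this cubic is strictly increasing, so it has a unique real root. By (21), the root satisfies $|\tau|\le2|z|$, and
$$
w=x-xz^2+4x^2z^2+O(|x|^5+|z|^5).
$$
The event fails with probability exponentially small in $m$, so it holds in all strata with probability tending to one. Where it fails, set $w=x$.

The moments of the chi-squared distribution give
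$$
\mathsf Ex=0,\qquad\mathsf Ex^2=\mathsf Ez^2=m^{-1},\qquad\mathsf E(xz^2)=2m^{-2},\qquad\mathsf E(x^2z^2)=m^{-2}+6m^{-3}.
$$
Thus $\mathsf Ew=2m^{-2}+O(m^{-5/2})$ and $\operatorname{var}(w-x)=O(m^{-3})$. The efficient information at the root is $Nm\{1+o_p(1)\}$. Consequently,
$$
W^P=\{1+o_p(1)\}\Big[(m/N)^{1/2}\sum_jx_j+\{2+o(1)\}(N/m^3)^{1/2}+O_p(m^{-1})\Big].
$$
The first term in brackets is a standardized $\chi^2_{2Nm}$ variable, and (i) follows.

*(ii)* We use the classical device of making the nuisance parameters random; see, for example, Pfanzagl (1993). Independently for each $j$, let $\tau_j$ equal $0$ or $1/4+8(\sigma-1)/17$, with probability one half each. For $\sigma$ near one, the resulting $\psi$ is always in $\mathbb A$.

If the type of a stratum were observed, its score at $\sigma=1$ along the corresponding line would be $mx/(1+\tau^2)$, with $\tau\in\{0,1/4\}$. The information per stratum would be
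$$
i_1=\frac m2\left(1+\frac{16}{17}\right).
$$
With the types unobserved, the strata are independent and identically distributed. They follow a one-parameter mixture model that is differentiable in quadratic mean, with score
$$
mx\,\mathsf E\{(1+\tau^2)^{-1}\mid s_+,s_-\}.
$$
Almost surely, $x\ne0$ and both types have positive conditional probability. The information $i_0$ in the mixture model therefore satisfies $0<i_0<i_1$.

Suppose $T$ satisfies (2), and let $\sigma_N=1+tN^{-1/2}$ for a fixed $t$. By the law of large numbers, $Ns(c,\psi)^2\to1/i_1$ in probability. Conditioning on the types and using (2) shows that, in the mixture model under $\sigma_N$,
$$
N^{1/2}(T-\sigma_N)\to\mathrm N(0,1/i_1)
$$
in distribution. This holds for every $t$, so $T$ is regular. The convolution theorem (van der Vaart, 1998, Theorem 8.8) says that the limit distribution of a regular estimator is the convolution of $\mathrm N(0,1/i_0)$ with another distribution. That is impossible, since $1/i_1<1/i_0$. ∎
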